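\documentclass[nopreprintline,3p]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\newcommand{\Skip}{\texttt{skip}}
\newcommand{\pop}{\texttt{pop}}
\newcommand{\push}{\texttt{push}}
\newcommand{\X}{\mathtt{x}}
\newcommand{\Xtop}{\mathtt{x}_{\texttt{top}}}
\newcommand{\Xin}{\mathtt{x}_{\texttt{in}}}
\newcommand{\dol}{\texttt{\$}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\last}{\mathit{last}}
\newcommand{\Pass}{\mathit{Pass}}
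\newcommand{\Sep}{\mathit{Sep}}
\newcommand{\Hit}{\mathit{Hit}}
\newcommand{\Is}{\mathit{Is}}

\begin{document}

\begin{frontmatter}

\title{Stack Elimination for Deterministic Register Pushdown Automata:\\
  Decidable and Undecidable Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Register pushdown automata (RPDA) model recursive programs that store
data values from an infinite domain and compare them for equality.
This paper studies whether a given deterministic RPDA can be replaced
by a register automaton (RA), which has no stack.
We show that a deterministic RPDA with $k$ registers is equivalent to an
alternating RA if and only if its language is regular over one fixed set
of $2^{O(k)}$ data values.
If the RPDA has no $\varepsilon$-rules, the same condition also
characterizes equivalence to a nondeterministic RA and to a
deterministic RA\@.
These questions thus reduce to the regularity problem for ordinary
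deterministic pushdown automata and are decidable.
No freshness assumption is needed.
In contrast, for deterministic RPDA with two registers and
$\varepsilon$-rules, it is undecidable whether an equivalent
deterministic RA exists.
We also prove that it is undecidable whether a deterministic RPDA, even
one without $\varepsilon$-rules, has a deterministic equivalent that
keeps no data in its stack, and whether the language of a deterministic
two-register RA can be recognized deterministically from right to left.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Pushdown automata (PDA) describe the control flow of recursive programs,
and register automata (RA)~\cite{KF94} describe finite-state programs
that handle identifiers or other data values.
Register pushdown automata (RPDA)~\cite{CK98} combine the two features.
Reachability is decidable for their input-free version, register
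pushdown systems (RPDS)~\cite{MRT17}.

Two methods extend LTL model checking with regular
valuations~\cite{EKS03} to RPDS\@.
Senda, Takata and Seki~\cite{STS21} require the RA that inspect the
stack to be backward-deterministic.
Takata, Senda and Seki~\cite{TSS22} instead require every newly chosen
value to be fresh, and they construct a bisimilar pushdown system whose
stack holds no data.
Each method rests on a sufficient condition under which an unbounded
store of data can be replaced by something simpler.
This leads to the following questions about a given machine.
Does it need the data in its stack?
Does it need a stack at all?
Can a given stack property be evaluated deterministically from the
bottom upward?

Over a finite alphabet, the second question is the classical regularity
problem.
It is undecidable for nondeterministic PDA, while Stearns~\cite{Ste67}
and Valiant~\cite{Val75} gave algorithms for deterministic PDA (DPDA).
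Over an infinite alphabet, Clemente, Lasota and
Pi\'orkowski~\cite{CLP22} proved that it is undecidable whether a
\emph{nondeterministic} RA has a deterministic equivalent.
To our knowledge, the three questions above have not been settled for
\emph{deterministic} machines with data.

In this paper, we obtain the following results for deterministic RPDA
(DRPDA).
\begin{enumerate}[label=(\roman*)]
\item
  It is decidable whether a DRPDA is equivalent to some alternating RA\@.
  This holds exactly when the DPDA obtained by restricting the input to
  $N$ data values accepts a regular language, where $N$ depends only on
  the number of registers (Theorem~\ref{th:main}).
\item
  For a real-time DRPDA, i.e.\ one without $\varepsilon$-rules, the same
  test decides whether there is an equivalent RA, and in that case there
  is also an equivalent deterministic RA (Theorem~\ref{th:main}).
\item
  With $\varepsilon$-rules, the existence of an equivalent deterministic
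  RA is undecidable.
  It is also undecidable whether a real-time DRPDA is equivalent to a
  DRPDA with no data in its stack, and whether the reversal of a
  deterministic RA language is accepted by a deterministic RA\@.
  Two registers suffice in all three cases
  (Theorem~\ref{th:undecidable}).
\end{enumerate}

A bound on the number of data values is known for reachability, where
only one run has to be preserved~\cite{MRT17}.
For (i) and (ii) we must preserve linear relations among arbitrarily many
runs.
We write the language as a sum, modulo~2, of equality patterns of bounded
width, and prove that these patterns remain linearly independent over
boundedly many values.
The main tool takes the place of the freshness property of~\cite{TSS22}.
It is a set of colorings with boundedly many colors which, counted
modulo~2, gives every such pattern the same value as a sequence of fresh
values would.
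Linear algebra has been applied to register automata by Boja\'nczyk,
Fijalkow, Klin and Moerman~\cite{BFKM24}.
Our independence result is an analogue of the independence of noncrossing
partitions in characteristic zero, which follows from Tutte's
determinant~\cite{Tut93}.
The colorings are related in spirit to the algebraic colorings of
complete graphs in~\cite{HMPS19}.

For (iii), we ask how many data values can pass a deterministic check on
one common word.
Similar questions about populations of finite-state agents are
decidable~\cite{CFO21}.
We show that one pointer per value is enough to encode the domino
problem.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:rpda}
defines the automata.
Section~\ref{sec:problem} states the problem and proves (iii).
Section~\ref{sec:narrow} develops the linear algebra, which
Section~\ref{sec:reduction} uses to prove (i) and (ii).
Section~\ref{sec:conclusion} lists what remains open.

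\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$.
Fix a countable set $D$ of \emph{data values} that contains the positive
integers, and a symbol $\bot\notin D$.
A \emph{data word} over a finite set $\Sigma$ of labels is an element of
$(\Sigma\times D)^*$.
We also write a data word of length $n$ as a pair $(\xi,y)$ with
$\xi\in\Sigma^n$ and $y\in D^n$.
The reversal of a word $w$ is $w^{\rev}$, and similarly for languages.
For a language $L$ and a finite set $E\subseteq D$, let
$L|E=L\cap(\Sigma\times E)^*$, which is a language over a finite
alphabet.
The \emph{residual} of $L$ at $u$ is $u^{-1}L=\{v\mid uv\in L\}$.
The field with two elements is $\FF$.

\subsection{Partitions}

Let $\sigma$ be a partition of a finite linearly ordered set $I$ into
nonempty \emph{blocks}.
Its restriction to $J\subseteq I$ is $\sigma|J$.
Two distinct blocks \emph{cross} if there are $i<j<i'<j'$ with $i,i'$ in
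one of them and $j,j'$ in the other.
A block $B$ \emph{straddles} $t$ if $\min B\le t<\max B$.
For a tuple $y$ indexed by $I$, let $e_\sigma(y)\in\FF$ be $1$ if $y$ is
constant on every block of $\sigma$, and $0$ otherwise.
Note that $e_\sigma$ imposes no inequality.

\subsection{Regularity and tilings}

\begin{proposition}[\cite{Ste67,Val75}]\label{prop:dpda}
Whether a DPDA over a finite alphabet accepts a regular language is
decidable in doubly exponential time.
\end{proposition}

A \emph{tile system} is a triple $\calT=(Z,H,V)$, where $Z$ is a nonempty
finite set of tiles and $H,V\subseteq Z^2$.
An \emph{$m$-tiling} is an $m\times m$ array of tiles in which
horizontally adjacent pairs belong to $H$ and vertically adjacent pairs
belong to $V$.
Let $m(\calT)$ be the supremum of the $m$ for which an $m$-tiling exists.
By K\"onig's lemma, $m(\calT)=\infty$ iff $\calT$ tiles the plane.

\begin{proposition}[\cite{Ber66}]\label{prop:domino}
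It is undecidable whether $m(\calT)$ is finite.
\end{proposition}

\section{Register pushdown automata and register automata}
\label{sec:rpda}

The \emph{terms} for $k$ registers are $\X_1,\ldots,\X_k$, $\Xtop$,
$\Xin$ and $\bot$.
They denote the register contents, the value in the top stack cell, the
input value, and the constant $\bot$.
A \emph{guard} is a Boolean combination of equalities between terms.
An \emph{update} assigns a term to each register.

\begin{definition}
A \emph{$k$-RPDA} over $\Sigma$ is a tuple
$\calP=(Q,q_0,F,\Gamma,\gamma_0,\Delta)$ with a finite set $Q$ of states,
an initial state $q_0$, final states $F\subseteq Q$, a finite stack
alphabet $\Gamma\ni\gamma_0$, and a finite set $\Delta$ of rules
\[
  (p,\gamma,a,\phi)\to(q,\eta,\mathit{com}).
\]
Here $p,q\in Q$, $\gamma\in\Gamma$, $a\in\Sigma\cup\{\varepsilon\}$,
$\phi$ is a guard, $\eta$ is an update, and $\mathit{com}$ is $\pop$,
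$\Skip$, or $\push(\gamma',t)$ with $\gamma'\in\Gamma$ and a term $t$.
A rule with $a=\varepsilon$ is an \emph{$\varepsilon$-rule} and does not
mention $\Xin$.

An \emph{instantaneous description} (ID) consists of a state, $k$
register values in $D\cup\{\bot\}$, and a stack of cells in
$\Gamma\times(D\cup\{\bot\})$.
The above rule applies when the state is $p$, the top cell has symbol
$\gamma$, the next input letter has label $a$ (if $a\ne\varepsilon$), and
$\phi$ holds.
It consumes that letter (if $a\ne\varepsilon$), enters $q$, and performs
$\eta$ and $\mathit{com}$, with all terms evaluated before the step.
A run starts in $q_0$ with all registers $\bot$ and the single cell
$(\gamma_0,\bot)$.
It \emph{accepts} if it reads the whole input and ends in $F$.
The set of accepted words is $L(\calP)$.
\end{definition}

We call $\calP$ \emph{deterministic} (a $k$-DRPDA) if for every ID and
every next input letter at most one rule applies, $\varepsilon$-rules
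included.
It is \emph{real-time} if it has no $\varepsilon$-rule.
It has a \emph{data-free stack} if the only term it pushes is $\bot$.
Every permutation of $D$ maps runs to runs, and so $L(\calP)$ is closed
under permutations.

\begin{definition}
A \emph{$k$-RA} is a real-time $k$-RPDA whose only command is $\Skip$,
and a \emph{$k$-DRA} is a deterministic $k$-RA\@.
An RA \emph{XOR-accepts} the words on which it has an odd number of
accepting runs, where runs are counted as sequences of rules.
In an \emph{RA with guessing}, a rule may use additional variables, whose
values are chosen freely subject to the guard.
In an \emph{alternating RA} (cf.~\cite{NSV04}), a rule leads to a positive
Boolean combination of pairs $(q,\eta)$, possibly true or false, with the
usual meaning.
\end{definition}

If $L$ is defined by any of these stack-free models, then $L|E$ is regular
for every finite $E$.
Indeed, only finitely many IDs are reachable on inputs over $E$, up to
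renaming of guessed values outside $E$.
We will also use the Myhill--Nerode theorem for data languages.

\begin{proposition}[\cite{BKL14}]\label{prop:MN}
Let $L$ be closed under permutations of $D$.
If $L$ has finitely many residuals up to permutations of $D$, then $L$ is
accepted by a DRA\@.
\end{proposition}

\begin{example}\label{ex:last}
Let $L$ consist of the words $(a,d_1)\cdots(a,d_n)(\flat,d)$ such that
$d_n=d_i$ for some $i<n$.
A $1$-DRPDA accepts $L$: it pushes the input, and after the end marker
$\flat$ it searches the stack for a second copy of $d_n$ by
$\varepsilon$-rules.
An RA accepts $L$ by guessing $i$.
No DRA accepts $L$, because it would have to store all the values read so
far.
Theorem~\ref{th:main} will show that no real-time DRPDA separates RA from
DRA in this way.
\end{example}

\section{Stack elimination problem}
\label{sec:problem}

\begin{definition}
For a class $\mathcal{C}$ of automata, the \emph{stack elimination
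problem with target $\mathcal{C}$} is:
\begin{description}
\item[Instance:] a DRPDA $\calP$.
\item[Question:] Is $L(\calP)$ accepted by some automaton in
  $\mathcal{C}$, with any number of registers?
\end{description}
\end{definition}

In this section we show that this problem with target DRA is undecidable,
together with two related problems.

\begin{theorem}\label{th:undecidable}
The following problems are undecidable.
\begin{enumerate}[label=(\arabic*)]
\item Given a $2$-DRA $\calA$, is $L(\calA)^{\rev}$ accepted by a DRA?
\item Given a $2$-DRPDA $\calP$, is $L(\calP)$ accepted by a DRA?
  This remains undecidable when $L(\calP)$ is known to be accepted by an
  RA\@.
\item Given a real-time $2$-DRPDA $\calP$, is $L(\calP)$ accepted by a
  DRPDA with a data-free stack?
\end{enumerate}
In each case, no computable function of the instance bounds the number of
registers needed when the answer is yes.
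\end{theorem}

If $\calA$ is a valuation that reads the stack from the top, then (1) asks
whether the valuation can be evaluated deterministically from the bottom.

\subsection{Values that pass a phase}

Fix a tile system $\calT=(Z,H,V)$ and let
$\Sigma_0=Z\uplus\{a,\bar a,\#\}$.
A \emph{list} is a data word with labels in $a^*\bar a$, and its
\emph{entries} are its letters.
We identify a list with its sequence of values.
A \emph{row} is a data word with labels in $\#Z^+$.
The value of its first letter is its \emph{header}, and the other letters
are its entries.
In a list or a row, the \emph{predecessor} of an entry is the value of the
previous entry, or $\bot$ for the first entry.
A \emph{round} is a list followed by zero or more rows, and a \emph{phase}
is a nonempty sequence of rounds.

Consider a phase whose lists are $s_1,\ldots,s_n$, and let $s_0$ be the
empty sequence.
Let $\last(s_t)$ be the last value of $s_t$, with $\last(s_0)=\bot$.
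A \emph{gap} of a value $d$ is a maximal interval of indices
$t\in\{0,\ldots,n\}$ such that $d$ does not occur in $s_t$.
We say that $d$ \emph{passes} the phase if the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item $d$ occurs at most once in each list, and it occurs in $s_n$.
\item If $d$ occurs in both $s_{t-1}$ and $s_t$, then it has the same
  predecessor in both, and $d\ne\last(s_t)$.
\item Let $\{t,\ldots,t'-1\}$ be a gap of $d$ and $g=\last(s_t)$.
  Then $d$ is the last entry of $s_{t'}$, and its predecessor there is $g$.
  If $g\ne\bot$, then $g$ occurs in each of $s_t,\ldots,s_{t'}$.
\item Suppose that $d$ occurs in $s_t$.
  Then $d$ is the header of some row of round $t$.
  Each row of round $t$ has exactly one entry with value $d$, and this
  entry has the same predecessor as $d$ has in $s_t$.
  The tile of the previous entry (if any) and the tile of this entry form
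  a pair in $H$.
  The tiles of these entries in two consecutive rows form a pair in $V$.
\end{enumerate}
For $u\in(\Sigma_0\times D)^*$, let $\Pass(u)$ be the set of values that
pass $u$ if $u$ is a phase, and $\emptyset$ otherwise.

\begin{example}
Let $s_t$ list the positions of the $1$-bits of $t$ in decreasing order.
For $t=1,\ldots,7$ we obtain
\[
  1,\quad 2,\quad 2\,1,\quad 3,\quad 3\,1,\quad 3\,2,\quad 3\,2\,1.
\]
The values $1,2,3$ satisfy (P1)--(P3).
For instance, $2$ has the gap $\{4,5\}$ with $g=3$, and it returns in
$s_6$ directly after $3$.
\end{example}

A value can check only its own predecessor, and a list may contain many
values that do not pass and hence check nothing.
The following lemma shows that one list is nevertheless free of such
values.

\begin{lemma}\label{lem:chain}
If $Y\subseteq\Pass(u)$ has $m\ge1$ elements, then some list of $u$ is an
enumeration of $Y$ without repetition.
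\end{lemma}
\begin{proof}
For $j=0,\ldots,m$ we find an index $t_j$ and distinct
$y_1,\ldots,y_j\in Y$ such that $s_{t_j}=y_1\cdots y_j$ and every
$z\in Y_j=Y\setminus\{y_1,\ldots,y_j\}$ has a gap that begins at $t_j$.
For $j=0$ take $t_0=0$, and put $y_0=\bot$.

Let $j<m$.
For $z\in Y_j$, let $r(z)$ be the first index after $t_j$ such that $z$
occurs in $s_{r(z)}$.
It exists by (P1).
By (P3), $z$ is the last entry of $s_{r(z)}$ and has predecessor $y_j$.
In particular, the indices $r(z)$ are distinct.
Let $y_{j+1}$ be the $z$ with the largest $r(z)$, and let
$t_{j+1}=r(y_{j+1})$.

We claim that for $t_j<t\le t_{j+1}$, the list $s_t$ begins with
$y_1\cdots y_j$ and $\last(s_t)\notin\{y_1,\ldots,y_j\}$.
There is nothing to prove if $j=0$.
Otherwise, (P3) for $y_{j+1}$ says that $y_j$ occurs in all of
$s_{t_j},\ldots,s_{t_{j+1}}$.
By (P2), its predecessor is $y_{j-1}$ in all of them.
If $j>1$, then $y_{j-1}$ also occurs in all of them, and we can repeat the
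argument down to $y_1$, whose predecessor is $\bot$.
The claim now follows from (P1) and (P2).
Consequently $s_{t_{j+1}}=y_1\cdots y_{j+1}$.

Let $z\in Y_{j+1}$.
It occurs in $s_{r(z)}$ and not in $s_{t_{j+1}}$.
Hence $t_{j+1}$ lies in a gap of $z$ that begins at some $t$ with
$t_j<r(z)<t\le t_{j+1}$.
By (P3), $\last(s_t)$ occurs in $s_{t_{j+1}}$, and by the claim it must be
$y_{j+1}$.
But $y_{j+1}$ occurs in none of $s_{t_j},\ldots,s_{t_{j+1}-1}$.
Therefore $t=t_{j+1}$, as required.
\qed
\end{proof}

\begin{lemma}\label{lem:pass}
$\sup_u|\Pass(u)|=m(\calT)$.
\end{lemma}
\begin{proof}
Suppose that $m$ values pass $u$, and consider a round whose list
$y_1\cdots y_m$ enumerates them.
By (P4), this round has at least $m$ rows, and the first $m$ entries of
each row have the values $y_1,\ldots,y_m$.
Again by (P4), their tiles in the first $m$ rows form an $m$-tiling.

Conversely, take an $m$-tiling.
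For $1\le t<2^m$, let $s_t$ list the positions of the $1$-bits of $t$ in
decreasing order, where position $d$ has weight $2^{d-1}$.
Give round $t$ exactly $m$ rows.
Row $i$ has header $i$, and its entries carry the values of $s_t$ and the
first $|s_t|$ tiles of row $i$ of the tiling.
Every $d\in[m]$ satisfies (P1) and (P4).
If bit $d$ is set in both $t-1$ and $t$, then the increment sets a lower
bit and changes no higher bit, which gives (P2).
A gap of $d$ begins at a multiple $t$ of $2^d$ and ends just before
$t'=t+2^{d-1}$.
The bits above $d$ are constant from $t$ to $t'$, and $s_{t'}=s_t\,d$.
This gives (P3).
\qed
\end{proof}

\begin{lemma}\label{lem:check}
From $\calT$ we can construct a $2$-DRA and a DRA with the following
property.
When started with $d$ in the first register, they never change that
register, and they accept $u$ and $u^{\rev}$, respectively, iff
$d\in\Pass(u)$.
\end{lemma}
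\begin{proof}
In both directions, the finite control and the first register suffice to
check the format, the number of entries with value $d$ in each list or
row, whether $d$ is last, the headers, and the tiles.
It remains to handle the predecessors and the values $g$ of (P3).

The forward automaton keeps a value $g$ in its second register, initially
$\bot$.
On reading a letter with label $\bar a$, it knows whether the current list
begins a gap of $d$, and if so it loads the value of this letter into $g$.
The remaining conditions say that every entry with value $d$ has
predecessor $g$, and that $g$, unless it is $\bot$, occurs in every list
of the current gap.
Both are checked by comparing each entry with $g$ and remembering the
outcome.

The backward automaton stores, for the two most recently read rounds, the
last value of the list and the predecessors of $d$ in the list and in the
rows.
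It rejects if two rows of one round disagree on the predecessor.
This suffices for (P2) and (P4).
In one more register it keeps the predecessor $g'$ of $d$ in the most
recently completed list that contains $d$.
Unless $g'=\bot$, it checks that $g'$ occurs in every list of the gap that
is read next.
When it finds that it has passed the beginning $t$ of that gap, it
compares $g'$ with $\last(s_t)$, which is still stored (or is $\bot$ if
$t=0$).
This checks (P3).
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:undecidable}}

Let $L_\calT$ be the set of words
\[
  (\dol,d)\,u_1\,(\dol,d_1)\cdots u_n\,(\dol,d_n),
  \qquad u_i\in(\Sigma_0\times D)^*,
\]
such that for some $i\in[n]$, $d=d_i$ and
$d\in\Pass(u_1)\cap\cdots\cap\Pass(u_i)$.
By Lemma~\ref{lem:check}, $L_\calT$ is accepted by a $2$-DRA $\calA$.
Let $\flat$ stand for a letter with a new label and an arbitrary value,
and define
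\[
  R_1=L_\calT^{\rev},\qquad
  R_2=\{w\flat\mid w\in R_1\},\qquad
  R_3=\{w\flat^{|w|}\mid w\in R_1\}.
\]
A $2$-DRPDA accepts $R_2$: it pushes $w$, marking the first cell, and
after reading $\flat$ it simulates $\calA$ while popping by
$\varepsilon$-rules.
A real-time $2$-DRPDA accepts $R_3$ by popping one cell for each $\flat$.
An RA accepts $R_2$ by choosing $i$, storing $d_i$, and running the
backward automaton of Lemma~\ref{lem:check}.
We show that for each of these three instances the answer is yes iff
$m(\calT)$ is finite.

Suppose that $m(\calT)=m<\infty$.
Put $X_{n+1}=\emptyset$ and $X_i=(X_{i+1}\cup\{d_i\})\cap\Pass(u_i)$.
The above word belongs to $L_\calT$ iff $d\in X_1$, and $|X_i|\le m$ by
Lemma~\ref{lem:pass}.
A DRA reading from right to left can therefore store
$X_{i+1}\cup\{d_i\}$ and compute $X_i$ by running at most $m+1$ copies of
the backward automaton on $u_i^{\rev}$.
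Thus $R_1$ and $R_2$ are accepted by DRA\@.
Adding a data-free stack that counts $|w|$ gives a DRPDA for $R_3$.

Next, let $m\le m(\calT)$ be finite.
By Lemma~\ref{lem:pass} and renaming, there is $u$ with
$[m]\subseteq\Pass(u)$.
Let
\[
  v=\bigl(u\,(\dol,1)\,u\,(\dol,2)\cdots u\,(\dol,m)\bigr)^{\rev}.
\]
Then $v(\dol,d)\in R_1$ iff $d\in[m]$.
Suppose that one of $R_1,R_2,R_3$ is accepted by a DRPDA with a data-free
stack (for example a DRA) and fewer than $m$ registers.
Its ID just after reading $v$ omits some $d\in[m]$, and it omits any value
$d'$ that does not occur in $v$.
Exchanging $d$ and $d'$ fixes this ID\@.
Hence the automaton gives the same answer to the continuations $(\dol,d)$
and $(\dol,d')$, each followed by the appropriate number of letters
$\flat$.
This is a contradiction.

So at least $m(\calT)$ registers are needed, and no such automaton exists
if $m(\calT)=\infty$.
Undecidability follows from Proposition~\ref{prop:domino}.
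Finally, a computable bound $c$ on the number of registers would let us
decide whether $m(\calT)$ is finite by searching for a $(c+1)$-tiling.
\qed

\section{Narrow partitions}
\label{sec:narrow}

From now on we fix a $k$-DRPDA $\calP$ with language $L$, and let $f$ be
the characteristic function of $L$ with values in $\FF$.
We use the constants
\[
  b=2k+2,\quad h=2b+1,\quad M=2^h-1,\quad N_1=8bM+1,\quad N=N_1^3 .
\]
Note that $h$, $M$ and $N_1$ are odd.

\subsection{Equality patterns of runs}

A \emph{bracketing} of a nonempty finite ordered set $I$ is a binary tree
whose leaves, from left to right, are the elements of $I$.
We identify a node with the interval of leaves below it.
A block \emph{leaves} a node $J$ if it meets both $J$ and $I\setminus J$.

\begin{definition}
A partition of $I$ is \emph{narrow} if $I$ is empty or has a bracketing in
which every node is left by at most $b$ blocks.
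\end{definition}

\begin{lemma}\label{lem:narrow}
Let $\sigma$ be a narrow partition of a nonempty set $I$.
\begin{enumerate}[label=(\arabic*)]
\item Every restriction of $\sigma$ is narrow.
\item If $\sigma$ has no singleton block, then some interval of $I$ with
  at most $2b$ elements contains two elements of one block.
\item There is a coloring $\kappa\in[2b]^I$ that is constant on blocks and
  gives different colors to crossing blocks.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Delete the other leaves from the bracketing and suppress the nodes
that become empty or unary.

(2) If $|I|\le b$, take $I$ itself.
Otherwise take a lowest node $J$ with $|J|>b$, so that $|J|\le2b$.
If the elements of $J$ were in distinct blocks, all these blocks would
leave $J$, which is impossible.

(3) Singleton blocks cross nothing and can be colored arbitrarily.
To every other block associate the subtree formed by the paths between its
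elements.
If this subtree contains an inner node $J$, then the block leaves a child
of $J$.
So an inner node lies in at most $2b$ subtrees.
Color the blocks greedily, in order of increasing depth of the roots of
their subtrees.
An earlier subtree that meets the current one contains the root of the
current one.
Hence $2b$ colors suffice to distinguish intersecting subtrees.
Finally, if $i<j<i'<j'$, then the path from $i$ to $i'$ meets the path
from $j$ to $j'$.
So crossing blocks have intersecting subtrees.
\qed
\end{proof}

\begin{proposition}\label{prop:expand}
For every $\xi\in\Sigma^n$ there is a set $\calF_\xi$ of narrow partitions
of $[n]$ such that
\begin{equation}\label{eq:expand}
  f(\xi,y)=\sum_{\sigma\in\calF_\xi}e_\sigma(y)
  \qquad\text{for all } y\in D^n .
\end{equation}
\end{proposition}
\begin{proof}
The case $n=0$ is trivial, so let $n\ge1$.
Consider the rule sequences of the shortest accepting runs on words
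$(\xi,y)$.
There are finitely many, because the sequence depends only on the
equalities that hold in $y$.
None is a proper prefix of another, so by determinism at most one of them
can be executed on a given word.
It therefore suffices to expand the indicator function of the event that
one fixed sequence can be executed on $(\xi,y)$.

The sequence determines, for every term at every step, the \emph{origin}
of its value: the input position from which the value was copied, or
$\bot$.
Call a position \emph{available} at a step if it is the origin of a term
at that step.
The guard of a step is a Boolean function of the truth values of
$y_i=y_j$ for available positions $i,j$.
It is therefore a polynomial over $\FF$ in these truth values.
Multiply the polynomials of all steps and expand.
Each monomial equals $e_\sigma$, where $\sigma$ is the partition into
connected components of a graph $G$ on $[n]$, and each edge of $G$ joins
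two positions available at a common step.
After cancelling equal terms in pairs, it remains to show that every such
$\sigma$ is narrow.

We first bracket the steps.
Match each push with the pop, if any, that removes the pushed cell.
An \emph{item} is either a segment from a push to its matching pop, or a
single unmatched step.
The whole sequence is a concatenation of items, and so is the interior of
each matched item.
Bracket each of these concatenations from left to right, including the
enclosing push and pop in the second case.
Say that a step \emph{touches} the cell on top before the step and the
cell it pushes.
For every node $J$, at most two cells are touched both inside and outside
$J$:
\begin{itemize}
\item A single step touches at most two cells.
\item If $J$ begins with a matched push and continues with some of the
  enclosed items, and possibly the matching pop, then only the pushed cell
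  and the cell under it qualify.
\item If $J$ is a prefix of the outermost concatenation, then only the
  cell on top at the end of $J$ qualifies, since the cells under it are
  never exposed again.
\end{itemize}

A position first becomes available at the step that reads it.
After that it is handed on through a register from one step to the next,
or through a cell from the step that pushes the cell to a step that sees
it.
Hence a position that is available both inside and outside $J$ is the
origin of a register at one of the two ends of $J$, or of one of the two
cells above.
There are at most $2k+2=b$ such positions.
Suppose that a component of $G$ contains a position read inside $J$ and a
position read outside $J$.
Following a path between them, we find a position of the component that is
available both inside and outside $J$.
So there are at most $b$ such components.
Deleting the $\varepsilon$-steps from the bracketing shows that $\sigma$
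is narrow.
\qed
\end{proof}

\subsection{Tests}

A \emph{test} on $[n]$ with a finite set $C$ of colors is a set
$T\subseteq C^n$.
Its \emph{value} on a partition $\sigma$ of $[n]$ is
\[
  T(\sigma)=\sum_{y\in T}e_\sigma(y)\in\FF ,
\]
and $\sigma$ \emph{satisfies} $T$ if this value is $1$.
If $|C|\le N$, we regard $C$ as a subset of $[N]$.
Then (\ref{eq:expand}) gives
\begin{equation}\label{eq:test}
  \sum_{y\in T}f(\xi,y)=\sum_{\sigma\in\calF_\xi}T(\sigma),
\end{equation}
where the left-hand side depends only on $L|[N]$.

For tests $T\subseteq C^n$ and $T'\subseteq(C')^n$, we view $T\times T'$
as a test with colors $C\times C'$.
Its value on $\sigma$ is $T(\sigma)\,T'(\sigma)$, so the product acts as a
conjunction.
A test is a \emph{rectangle at $t$} if it has the form $U\times U'$ with
$U\subseteq C^t$ and $U'\subseteq C^{n-t}$.

Let $A=\{1,2,4,\ldots,2^{h-1}\}\subseteq\mathbb{Z}/M\mathbb{Z}$.
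For $S=\{i_1<\cdots<i_l\}\subseteq[n]$, define
\begin{align*}
  \Hit(S)&=\{y\in\{0,1\}^n\mid y_i=0\text{ for all }i\in S\},\\
  \Sep(S)&=\{y\in(\mathbb{Z}/M\mathbb{Z})^n\mid
    y_{i_{j+1}}-y_{i_j}\in A\text{ for }1\le j<l\}.
\end{align*}
The value of $\Hit(S)$ is $2^c$ modulo $2$, where $c$ is the number of
blocks disjoint from $S$.
So $\sigma$ satisfies $\Hit(S)$ iff every block meets $S$.
The second test behaves as if each position of $S$ received a fresh value,
however large $S$ is.

\begin{lemma}\label{lem:sep}
A narrow partition $\sigma$ satisfies $\Sep(S)$ iff the elements of $S$
lie in distinct blocks.
\end{lemma}
\begin{proof}
Let $E$ be the $M\times M$ matrix over $\FF$ with $E(c,c')=1$ iff
$c'-c\in A$.
It has three properties.
\begin{enumerate}[label=(E\arabic*)]
\item Every row and every column sums to $1$, because $h$ is odd.
\item $E^2=E$.
  Indeed, $E=\sum_{a\in A}P^a$ for the cyclic shift matrix $P$.
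  In characteristic $2$ this gives $E^2=\sum_{a\in A}P^{2a}$, and doubling
  permutes $A$.
\item The digraph of $E$ has no closed walk of positive length less than
  $h$.
  To see this, take a nonempty sum of fewer than $h$ elements of $A$, and
  repeatedly replace two equal summands by their double.
  We reach the sum of a nonempty proper subset of $A$, which lies strictly
  between $0$ and $M$.
\end{enumerate}
Each block disjoint from $S$ contributes the odd factor $M$ to the value
of the test.
So this value is
\[
  v(S)=\sum_y\ \prod_{j=1}^{l-1}E(y_{i_j},y_{i_{j+1}}),
\]
where $y$ ranges over the colorings of $S$ that are constant on the blocks
of $\sigma|S$.
If $\{i\}$ is a block of $\sigma|S$, then summing over $y_i$ gives
$v(S)=v(S\setminus\{i\})$.
Here we use (E2) if $i$ has two neighbors in $S$, (E1) if it has one, and
the oddness of $M$ if it has none.
Remove all singleton blocks in this way, and let $S'$ be what remains.
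If the elements of $S$ lie in distinct blocks, then $S'=\emptyset$ and
$v(S')=1$.
Otherwise, by Lemma~\ref{lem:narrow}(1) and (2), two elements of one block
are at most $2b-1$ steps apart in $S'$.
By (E3), every term of $v(S')$ is then $0$.
\qed
\end{proof}

\begin{lemma}\label{lem:isolate}
Let $\calF$ be a nonempty set of narrow partitions of $[n]$, and let
$t\in[n]$.
There are $\pi\in\calF$ and a test $T$ with $8bM$ colors such that:
\begin{enumerate}[label=(\arabic*)]
\item no member of $\calF$ has more blocks straddling $t$ than $\pi$;
\item $\pi$ is the only member of $\calF$ that satisfies $T$;
\item $T$ is a disjoint union of $M$ rectangles at $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{span} of a partition is the sum of $\max B-\min B$ over its
blocks $B$.
Let $o_\sigma(j)$ be the minimum of the block of $\sigma$ that contains
$j$.
Among the members of $\calF$ with the most blocks straddling $t$, keep
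those of largest span.
Among these, let $\pi$ have the lexicographically least sequence
$(o_\pi(1),\ldots,o_\pi(n))$.
Let $O$ and $O'$ be the sets of block minima and of block maxima of $\pi$,
and let $\kappa$ be a coloring for $\pi$ as in Lemma~\ref{lem:narrow}(3).
Put
\[
  T=\Sep(O)\times\Hit(O)\times\Hit(O')\times\{\kappa\}.
\]
Since $1\in O$, the set $O\cap[t]$ has a last element.
Fixing its color splits $\Sep(O)$ into $M$ rectangles.
The other factors are rectangles, so (3) holds.
Clearly (1) holds and $\pi$ satisfies $T$.

Suppose that $\sigma\in\calF$ satisfies $T$.
Each block of $\sigma$ contains exactly one element of $O$.
Since $|O|=|O'|$ and each block meets $O'$, it also contains exactly one
element of $O'$.
Its minimum is at most the former element, and its maximum is at least the
latter.
Hence the number of blocks of $\sigma$ that straddle $t$ is
\[
  |\{B\in\sigma\mid\min B\le t\}|-|\{B\in\sigma\mid\max B\le t\}|
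  \ \ge\ |O\cap[t]|-|O'\cap[t]| ,
\]
and the span of $\sigma$ is at least $\sum_{i\in O'}i-\sum_{i\in O}i$.
These two lower bounds are the corresponding quantities for $\pi$.
By the choice of $\pi$, both are attained.
Equality of the spans implies that $O$ and $O'$ are also the sets of block
minima and maxima of $\sigma$.

Assume that $\sigma\ne\pi$, and let $j$ be least with
$o_\sigma(j)\ne o_\pi(j)$.
Then $\sigma$ and $\pi$ agree on $[j-1]$, we have $j\notin O$, and the
choice of $\pi$ gives $o_\pi(j)<o_\sigma(j)<j$.
Let $B$ and $B'$ be the blocks of $\pi$ with minima $o_\pi(j)$ and
$o_\sigma(j)$, so that $j\in B$.
Below $j$, the block $B'$ coincides with the block of $\sigma$ that
contains $j$.
So $B'$ has no element of $O'$ below $j$, and thus $\max B'>j$.
Now $\min B<\min B'<j<\max B'$, which means that $B$ and $B'$ cross.
But $\kappa$ is constant on the blocks of $\sigma$, so it gives the same
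color to $j\in B$ and $o_\sigma(j)\in B'$.
This contradicts the choice of $\kappa$.
\qed
\end{proof}

\begin{proposition}\label{prop:indep}
For the narrow partitions $\sigma$ of $[n]$, the functions $e_\sigma$ on
$[N_1]^n$ are linearly independent over $\FF$.
Moreover, for every $J\subseteq[n]$ and every partition $\lambda$ of $J$,
there is a test
\[
  \Is(J,\lambda)=\{y\in[N_1]^n\mid (y_i)_{i\in J}\in T_\lambda\}
\]
that a narrow partition $\sigma$ satisfies iff $\sigma|J=\lambda$.
The set $T_\lambda\subseteq[N_1]^{|J|}$ depends only on $\lambda$ up to
order isomorphism.
\end{proposition}
\begin{proof}
The cases $n=0$ and $J=\emptyset$ are trivial.
For nonempty $\calF$, summing $\sum_{\sigma\in\calF}e_\sigma$ over the
test of Lemma~\ref{lem:isolate} gives $1$.
This proves independence.

Identify $J$ with $[\,|J|\,]$.
If $\lambda$ is narrow, then by independence some linear functional takes
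the value $1$ on $e_\lambda$ and $0$ on $e_\tau$ for every other narrow
partition $\tau$ of $J$.
Over $\FF$, such a functional is summation over a set $T_\lambda$.
If $\lambda$ is not narrow, let $T_\lambda=\emptyset$.
The value of $\Is(J,\lambda)$ on $\sigma$ is $T_\lambda(\sigma|J)$ times a
power of the odd number $N_1$, and $\sigma|J$ is narrow by
Lemma~\ref{lem:narrow}(1).
\qed
\end{proof}

\section{Reduction to the regularity problem for DPDA}
\label{sec:reduction}

\begin{theorem}\label{th:main}
Let $\calP$ be a $k$-DRPDA with language $L$, and let $N=2^{O(k)}$ be the
constant of Section~\ref{sec:narrow}.
The following conditions are equivalent, and it is decidable whether they
hold.
\begin{enumerate}[label=(\alph*)]
\item $L|[N]$ is regular.
\item $L|E$ is regular for every finite $E\subseteq D$.
\item $L$ is XOR-accepted by an RA\@.
\item $L$ is accepted by an alternating RA\@.
\end{enumerate}
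If $\calP$ is real-time, they are also equivalent to each of the following.
\begin{enumerate}[label=(\alph*),start=5]
\item $L$ is accepted by an RA, with or without guessing.
\item $L$ is accepted by a DRA\@.
\end{enumerate}
\end{theorem}

Each of (c)--(f) implies (b), as noted in Section~\ref{sec:rpda}.
Clearly (b) implies (a), and (f) implies (e).
In the next three subsections we assume (a) and derive (c), (d) and, for
real-time $\calP$, (f).
Let $\calD$ be a complete deterministic finite automaton for $L|[N]$, and
let $\nu$ be its number of states.

\subsection{Bounding the number of straddling blocks}

Let $W=\lfloor\log_2(M\nu)\rfloor$.

\begin{lemma}\label{lem:cut}
For every $\xi\in\Sigma^n$, $\sigma\in\calF_\xi$ and $t\in[n]$, at most
$W$ blocks of $\sigma$ straddle $t$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:isolate} to $\calF_\xi$ and $t$, and let $r$ be the
number of blocks of $\pi$ that straddle $t$.
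It suffices to show $r\le W$.
For $z\in\{0,1\}^n$, the test $T\times\{z\}$ has $16bM\le N$ colors, and
(\ref{eq:test}) gives
\[
  \sum_{y\in T\times\{z\}}f(\xi,y)=e_\pi(z).
\]
View both sides as matrices over $\FF$, with rows indexed by
$(z_1,\ldots,z_t)$ and columns by $(z_{t+1},\ldots,z_n)$.
The right-hand matrix contains an identity matrix of order $2^r$, obtained
by giving arbitrary bits to the straddling blocks and $0$ to the other
blocks.

The matrix $(f(uv))_{u,v}$, for words $u,v$ with values in $[N]$, has at
most $\nu$ distinct rows and hence rank at most $\nu$.
The contribution of each rectangle of $T$ to the left-hand matrix is
obtained from this matrix by taking sums of rows and sums of columns.
So the left-hand matrix has rank at most $M\nu$.
Therefore $2^r\le M\nu$.
\qed
\end{proof}

\subsection{Construction of an RA}
\label{sec:construction}

Let $\xi\in\Sigma^n$, and let $\sigma$ be a partition of $[n]$, narrow or
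not, in which every $t$ is straddled by at most $W$ blocks.
The \emph{code} of $(\xi,\sigma)$ is the word of length $n$ whose $j$-th
letter is
$(\xi_j,i_j,c_j)\in\Sigma\times\{0,\ldots,W\}\times\{0,1\}$, where:
\begin{itemize}
\item $i_j=0$ if $j$ is the minimum of its block.
  Otherwise $i_j$ is the rank of the block of $j$ among the blocks that
  straddle $j-1$, ordered by their minima.
\item $c_j=1$ iff $j$ is the maximum of its block.
\end{itemize}
The code determines $(\xi,\sigma)$.
We call the blocks that straddle $t$ the \emph{open} blocks of the prefix
of length $t$.
Let $K$ be the set of codes of all pairs $(\xi,\sigma)$ with
$\sigma\in\calF_\xi$.
These codes exist by Lemma~\ref{lem:cut}.

\begin{lemma}\label{lem:K}
$K$ is regular.
\end{lemma}
\begin{proof}
We show that $K$ has finitely many residuals.
It suffices to consider a nonempty prefix $\alpha$ of a code.
Let $t=|\alpha|$, and let $o_1<\cdots<o_r$ be the minima of its open
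blocks.
Whether $\alpha\beta$ is a code depends only on $r$ and $\beta$.
Suppose that $\alpha\beta$ is the code of $(\xi,\sigma)$ and has length
$n$.
Let $O$ be the set of block minima of $\sigma$, and let
$J=\{o_1,\ldots,o_r\}\cup\{t+1,\ldots,n\}$.
The prefix $\alpha$ determines $\sigma|[t]$ and $O\cap[t]$.
The pair $(r,\beta)$ determines $\sigma|J$ up to order isomorphism, and
also which positions of $\beta$ belong to $O$.
Consider the test
\[
  T=\Is([t],\sigma|[t])\times\Is(J,\sigma|J)\times\Sep(O),
\]
which has $N_1^2M\le N$ colors.
If a narrow partition $\tau$ satisfies the first two factors, then every
block of $\sigma$ is contained in a block of $\tau$.
If it also satisfies the third, then $\tau=\sigma$.
Conversely, $\sigma$ satisfies $T$ if it is narrow.
By (\ref{eq:test}),
\[
  \alpha\beta\in K\iff\sum_{y\in T}f(\xi,y)=1 .
\]

Split $T$ according to an index $\iota$, which consists of the second
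color components of $o_1,\ldots,o_r$ and the third color component of the
last element of $O\cap[t]$.
There are $N_1^rM$ indices.
The part with index $\iota$ is a rectangle $U_\iota\times U'_\iota$ at
$t$, where $U_\iota$ depends only on $\alpha$ and $U'_\iota$ depends only
on $(r,\beta)$.
For a state $q$ of $\calD$, let $\mu_{\iota,q}(\alpha)$ be the parity of
the number of $y\in U_\iota$ that, with the labels of $\alpha$, lead
$\calD$ from its initial state to $q$.
Let $\mu'_{\iota,q}(r,\beta)$ be the parity of the number of
$y\in U'_\iota$ that, with the labels of $\beta$, are accepted from $q$.
Then
\[
  \sum_{y\in T}f(\xi,y)
  =\sum_{\iota,q}\mu_{\iota,q}(\alpha)\,\mu'_{\iota,q}(r,\beta).
\]
So $\alpha^{-1}K$ is determined by the number $r\le W$ and the
$N_1^rM\nu$ bits $\mu_{\iota,q}(\alpha)$.
\qed
\end{proof}

We construct a $W$-RA $\calB$ as follows.
On input $(\xi,y)$, it nondeterministically chooses a code with labels
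$\xi$, letter by letter, and runs a deterministic finite automaton for $K$
on it.
It keeps the number $r$ of open blocks in its state and their values in
the first $r$ registers, the other registers being $\bot$.
For a code letter with $i_j>0$, the guard is $\Xin=\X_{i_j}$.
There are no other tests.
The accepting runs of $\calB$ on $(\xi,y)$ correspond bijectively to the
partitions $\sigma\in\calF_\xi$ with $e_\sigma(y)=1$.
By (\ref{eq:expand}), $\calB$ XOR-accepts $L$, which proves (c).

For (d), take the states $(q,i)$, where $q$ is a state of $\calB$ and
$i\in\FF$.
The state $(q,i)$ asserts that the number of accepting runs on the rest of
the input has parity $i$.
Fix $q$, a label, and a complete description of the equalities among the
terms.
Let the applicable rules of $\calB$ lead to
$(q_1,\eta_1),\ldots,(q_l,\eta_l)$.
In this case $(q,i)$ moves to
\[
  \bigvee_{i_1+\cdots+i_l=i}\ \bigwedge_{j=1}^{l}\bigl((q_j,i_j),\eta_j\bigr).
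\]
The final states are $(q,1)$ for final $q$ and $(q,0)$ for nonfinal $q$.
Started in the initial state of $\calB$ with $i=1$, this alternating RA
accepts $L$.

\subsection{The real-time case}

The next lemma does not yet use the real-time assumption.

\begin{lemma}\label{lem:short}
There is a number $\ell$ such that any two distinct residuals of $L$
differ on a word of length at most $\ell$.
\end{lemma}
\begin{proof}
Split $D$ into a set $D_0$ of size $W$ and two infinite sets $D_1$ and
$D_2$.
Let $u$ have values in $D_0\cup D_1$, and let $v$ have values in
$D_0\cup D_2$.
In an accepting run of $\calB$ on $uv$, every value held after $u$ belongs
to an open block and hence occurs in both $u$ and $v$.
So the ID after $u$ is one of the finitely many IDs with values in
$D_0\cup\{\bot\}$.
Define the \emph{type} of $v$ to be the function that assigns to each of
these IDs the parity of the number of accepting runs from it on $v$.
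Then $f(uv)$ depends only on $u$ and the type of $v$.
There are finitely many types.
Choose $\ell\ge1$ so that every type of a word over $D_0\cup D_2$ is the
type of such a word of length at most $\ell$.

Now let $u,u'$ be arbitrary words with $u^{-1}L\ne u'^{-1}L$, and put
$g(v)=f(uv)+f(u'v)$.
Choose $v$ with $g(v)=1$ so that the set $S$ of values that $v$ shares
with $uu'$ is as small as possible.
We claim that $|S|\le W$.
For $Y\subseteq S$, let $v^Y$ be obtained from $v$ by renaming the values
in $Y$ injectively to unused values.
By minimality, $g(v^Y)=0$ for $Y\ne\emptyset$, and so
\[
  \sum_{Y\subseteq S}g(v^Y)=1 .
\]
Expand $f(uv^Y)$ and $f(u'v^Y)$ by (\ref{eq:expand}).
In each term $e_\sigma$, the equalities inside the prefix and inside $v^Y$
do not depend on $Y$.
Apart from these, each straddling block imposes one equality between the
two parts, which depends on the membership in $Y$ of at most one value.
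By Lemma~\ref{lem:cut}, the term depends on the membership of at most $W$
values.
If $|S|>W$, the sum of each term over all $Y$ is therefore $0$ in $\FF$.
This contradiction proves the claim.

Since $L$ is closed under permutations, we may now assume that $u$ and
$u'$ have values in $D_0\cup D_1$ and $v$ has values in $D_0\cup D_2$.
Replacing $v$ by a word of the same type and of length at most $\ell$
preserves $g(v)=1$.
\qed
\end{proof}

Suppose that $\calP$ is real-time.
If $\calP$ has no run on $u$, then $u^{-1}L=\emptyset$.
Otherwise, define the \emph{view} of $u$ to consist of the state, the
registers, and the top $\ell$ cells after reading $u$ (all cells if there
are fewer).
While reading $\ell$ further letters, $\calP$ inspects no deeper cell.
So words with the same view have residuals that agree up to length $\ell$,
and these residuals are equal by Lemma~\ref{lem:short}.
A permutation of $D$ applied to $u$ acts in the same way on the view and
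on the residual, and there are finitely many views up to permutations.
Hence $L$ has finitely many residuals up to permutations, and
Proposition~\ref{prop:MN} gives (f).
Example~\ref{ex:last} shows that the real-time assumption cannot be dropped
here.

\subsection{Time complexity}

On inputs with values in $[N]$, the registers and cells of $\calP$ hold
values in $[N]\cup\{\bot\}$.
Thus $L|[N]$ is accepted by a DPDA with $|Q|(N+1)^k$ states and
$|\Gamma|(N+1)$ stack symbols.
This DPDA can be constructed in time polynomial in the size of $\calP$ and
in $2^{k^2}$.
By Proposition~\ref{prop:dpda}, condition (a) is decidable in triply
exponential time, and in doubly exponential time for fixed $k$.
This completes the proof of Theorem~\ref{th:main}.

\section{Conclusion}
\label{sec:conclusion}

We have shown that stack elimination for deterministic RPDA over equality
data is decidable when the target is an alternating RA, by a reduction to
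the regularity problem for DPDA\@.
For real-time machines, the deterministic, nondeterministic and
alternating targets give the same answer.
With $\varepsilon$-rules the deterministic target is undecidable.
Removing only the data from the stack while keeping determinism is
undecidable as well, and so is deterministic bottom-up evaluation of a
stack property given by a deterministic RA\@.

One case of stack elimination is not settled here, namely a DRPDA with
$\varepsilon$-rules and a nondeterministic RA as the target.
Condition (a) of Theorem~\ref{th:main} is necessary in that case, but we
do not know whether it is sufficient when guessing is allowed.
The one-register cases of Theorem~\ref{th:undecidable} and the exact
complexity of the decidable cases also remain open.

\end{document}
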